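# A SHORT PROOF OF DE PIERRO'S CONJECTURE FOR TRANSLATES OF REGULAR SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many closed affine subspaces of a real Hilbert space, possibly without a common point, whose parallel spaces are regular. Bauschke and Edwards proved in 2005 that the iterates of the composition of the underrelaxed projections converge strongly, and that their limits tend strongly to the least squares solution nearest to the starting point as the underrelaxation parameter $\lambda$ tends to zero. This is De Pierro's conjecture for such sets.

We give a short, self-contained proof of their theorem. On a suitable affine subspace, the composition is a contraction with constant $1-\delta\lambda$, where $\delta>0$ is independent of $\lambda$, and it moves a least squares solution by only $o(\lambda)$. Banach's contraction principle then yields both limits. The argument also gives an explicit error bound of order $\lambda$.

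*2020 Mathematics Subject Classification.* Primary 47H09, 65K05; Secondary 47H10, 65F10, 90C25.

*Key words and phrases.* Affine subspace, contraction, Hilbert space, least squares solution, projection, regularity, underrelaxation.

## 1. Introduction

In all that follows,

$$X \text{ is a real Hilbert space with inner product } \langle\cdot,\cdot\rangle \text{ and norm } \|\cdot\|, \tag{1.1}$$

and

$$C_i=c_i+L_i, \text{ where } c_i\in X \text{ and } L_i \text{ is a closed linear subspace} \quad (i=1,\dots,N). \tag{1.2}$$

The sets $C_i$ need not intersect. We put $L:=L_1\cap\cdots\cap L_N$, and we write $P_C$ for the projector onto a nonempty closed convex set $C$ and $d(\cdot,C)$ for the distance to $C$. For $\lambda\in\,]0,1]$, the composition of the underrelaxed projectors and its fixed point set are

$$Q_\lambda:=\big((1-\lambda)\operatorname{Id}+\lambda P_{C_N}\big)\cdots\big((1-\lambda)\operatorname{Id}+\lambda P_{C_1}\big) \quad\text{and}\quad F_\lambda:=\operatorname{Fix}Q_\lambda. \tag{1.3}$$

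**Definition 1.1** (least squares solutions)**.** The minimizers of $\sum_{i=1}^N d^2(\cdot,C_i)$ over $X$ are called *least squares solutions*. They form the set $\mathcal L$.

**Definition 1.2** (regular subspaces)**.** The subspaces $L_1,\dots,L_N$ are *regular* if every sequence $(u_n)_{n\in\mathbb N}$ in $X$ with $\max_i d(u_n,L_i)\to0$ satisfies $d(u_n,L)\to0$.

De Pierro [8] conjectured, for general closed convex sets, that the weak limits $x_\lambda$ of the sequences $(Q_\lambda^nx)_{n\in\mathbb N}$ approach a least squares solution as $\lambda\to0^+$. In the formulation of [3, Conjecture 1.6], this solution is $P_{\mathcal L}x$.

**Remark 1.3.** We summarize the earlier work on the conjecture.

(i) For affine subspaces of Euclidean space, it follows from a theorem of Censor, Eggermont, and Gordon [6].

(ii) Bauschke and Edwards [3, Theorem 6.4] proved it in the setting (1.1)–(1.2) when $L_1,\dots,L_N$ are regular, with all limits in norm. Their proof uses the theory of strongly nonexpansive mappings, two characterizations of regularity by operator norms (one for the product of the projectors, one for their sum), a series formula for the fixed points, and the continuity of operator inversion. They also showed that $\mathcal L$ and all the sets $F_\lambda$ can be empty without regularity [3, Example 4.1].

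(iii) Baillon, Combettes, and Cominetti [1, Theorem 3.11] gave a second proof. They derive it from their general theory of underrelaxed nonexpansive mappings, which compares the iterates with the trajectories of an evolution equation.

(iv) For general convex sets the conjecture is false. Cominetti, Roshchina, and Williamson [7] found a counterexample with three compact convex sets in $\mathbb R^3$.

*Our aim is to prove the theorem of Bauschke and Edwards directly from Definition 1.2 and Banach's contraction principle.*

The idea is as follows. For regular subspaces, $Q_\lambda$ is a contraction on $x+L^\perp$ with constant $1-\delta\lambda$, where $\delta>0$ does not depend on $\lambda$. Every point $z$ of $x+L^\perp$ therefore satisfies

$$\|z-x_\lambda\|\le\frac1\delta\,\Big\|\frac{z-Q_\lambda z}{\lambda}\Big\|. \tag{1.4}$$

As $\lambda\to0^+$, the difference quotient in (1.4) tends to $\sum_{i=1}^N(z-P_{C_i}z)$, which vanishes at $z=P_{\mathcal L}x$. None of the tools listed in Remark 1.3(ii)&(iii) is needed.

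**Remark 1.4.** The ingredients of this argument have precedents.

(i) Splitting $X$ along $L$ and $L^\perp$, and obtaining contractions there from regularity, goes back in this problem to [3]. Using the average of the projectors as a contraction to produce the least squares solutions appears in the proof of [1, Theorem 3.11].

(ii) The telescoping estimate in Proposition 3.1 is a standard device for proving linear convergence in consistent problems; see [2]. A contraction constant with the same order of dependence on $\lambda$ is given by Bauschke and Tung [5, Corollary 3.6], following Güntürk and Thao [9], under the stronger hypothesis that every subfamily of the subspaces is regular.

(iii) The first-order behaviour of $Q_\lambda$ at $\lambda=0$ is used in [3, Theorem 6.3] and [1, Lemma 3.1]. An error of order $\lambda$ is known for Kaczmarz's method; see [10, Section V.3].

Our contribution is to combine these ingredients through (1.4). We use none of the cited results in the proofs.

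Section 2 fixes notation and records two elementary observations. Section 3 derives the contraction estimate from regularity. Section 4 contains the theorem, followed by the error bound and an example.

## 2. Notation and auxiliary results

For $i\in\{1,\dots,N\}$, let $A_i:=\operatorname{Id}-P_{L_i}$ be the orthogonal projector onto $L_i^\perp$. Then, for every $y\in X$,

$$\|A_iy\|=d(y,L_i) \quad\text{and}\quad y-P_{C_i}y=A_i(y-c_i). \tag{2.1}$$

Thus the $i$th factor of $Q_\lambda$ is the mapping $y\mapsto y-\lambda A_i(y-c_i)$, and the average $T:=\frac1N\sum_{i=1}^NP_{C_i}$ satisfies

$$y-Ty=\tfrac1N\textstyle\sum_{i=1}^NA_i(y-c_i). \tag{2.2}$$

The first observation is Banach's contraction principle (see, e.g., [4, Chapter 1]), adapted to our setting.

**Proposition 2.1.** *Let $S$ be $T$ or one of the mappings $Q_\lambda$, let $x\in X$, and suppose that for some $\beta\in\,]0,1]$,*

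$$\|Sy-Sz\|\le(1-\beta)\|y-z\| \quad\text{whenever } y-z\in L^\perp. \tag{2.3}$$

*Then $(S^nx)_{n\in\mathbb N}$ converges strongly to a point $s\in x+L^\perp$, and:*

(i) $\operatorname{Fix}S=s+L$ *and* $s=P_{\operatorname{Fix}S}\,x=P_Lx+P_{\operatorname{Fix}S}\,0$;

(ii) $\beta\|z-s\|\le\|z-Sz\|$ *for every* $z\in x+L^\perp$.

*Proof.* Each $A_i$ takes its values in $L^\perp$ and vanishes on $L$. Hence

$$(\forall y\in X)(\forall l\in L)\qquad Sy-y\in L^\perp \quad\text{and}\quad S(y+l)=Sy+l. \tag{2.4}$$

So $S$ maps the closed set $x+L^\perp$ into itself and is a contraction there. By Banach's principle, $S$ has exactly one fixed point $s$ in this set, and $S^nx\to s$.

(i): Every point of $X$ has the form $y+l$ with $y\in x+L^\perp$ and $l\in L$. By (2.4), it is fixed if and only if $y=s$. Thus $\operatorname{Fix}S=s+L$. Since $x-s\in L^\perp$, we have $P_{s+L}x=s$ and $P_{s+L}0=s-P_Ls=s-P_Lx$.

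(ii): $\|z-s\|\le\|z-Sz\|+\|Sz-Ss\|\le\|z-Sz\|+(1-\beta)\|z-s\|$. ☐

The second observation is the familiar link between $T$ and the least squares problem.

**Proposition 2.2.** *If $Tz=z$, then $\mathcal L=z+L$.*

*Proof.* By (2.1) and (2.2), for every $h\in X$,

$$\textstyle\sum_{i=1}^Nd^2(z+h,C_i)=\sum_{i=1}^Nd^2(z,C_i)+2N\langle z-Tz,h\rangle+\sum_{i=1}^N\|A_ih\|^2. \tag{2.5}$$

The middle term is zero, and the last sum vanishes exactly when $h\in L$. ☐

## 3. Regularity

The following result is the only place where the definition of regularity enters.

**Proposition 3.1** (regularity implies contraction)**.** *Suppose that $L_1,\dots,L_N$ are regular. Then there exists $\delta\in\,]0,\frac12]$ such that, whenever $y-z\in L^\perp$ and $\lambda\in\,]0,1]$:*

(i) $\|Ty-Tz\|\le(1-\delta)\|y-z\|$;

(ii) $\|Q_\lambda y-Q_\lambda z\|\le(1-\delta\lambda)\|y-z\|$.

*Proof.* There exists $\varepsilon\in\,]0,1]$ such that

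$$(\forall u\in L^\perp)\qquad \varepsilon\|u\|\le\max_i\|A_iu\|. \tag{3.1}$$

Otherwise, there would be unit vectors in $L^\perp$ whose distances to all the $L_i$ tend to $0$, although their distance to $L$ is $1$. Set $\delta:=\varepsilon^2/(2N)$ and $u:=y-z$. Since $1-2t\le(1-t)^2$, it suffices to prove the squared inequalities with the constants $1-2\delta$ and $1-2\delta\lambda$.

(i): We have $Ty-Tz=\frac1N\sum_iP_{L_i}u$. The convexity of $\|\cdot\|^2$, Pythagoras' theorem, and (3.1) give

$$\|Ty-Tz\|^2\le\tfrac1N\textstyle\sum_{i=1}^N\big(\|u\|^2-\|A_iu\|^2\big)\le(1-2\delta)\|u\|^2. \tag{3.2}$$

(ii): Follow the difference $u$ through the $N$ factors of $Q_\lambda$ by setting

$$u_0:=u,\qquad a_i:=A_iu_{i-1},\qquad u_i:=u_{i-1}-\lambda a_i \qquad(i=1,\dots,N). \tag{3.3}$$

Then $u_N=Q_\lambda y-Q_\lambda z$. Because $\langle u_{i-1},a_i\rangle=\|a_i\|^2$,

$$\|u_i\|^2=\|u_{i-1}\|^2-\lambda(2-\lambda)\|a_i\|^2\le\|u_{i-1}\|^2-\lambda\|a_i\|^2. \tag{3.4}$$

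Next, applying $A_i$ to $u=u_{i-1}+\lambda\sum_{j<i}a_j$ shows that $\|A_iu\|\le\sum_{j\le i}\|a_j\|$. By (3.1) and the Cauchy–Schwarz inequality,

$$\varepsilon^2\|u\|^2\le\big(\textstyle\sum_{j=1}^N\|a_j\|\big)^2\le N\sum_{j=1}^N\|a_j\|^2. \tag{3.5}$$

Summing (3.4) over $i$ and using (3.5), we obtain $\|u_N\|^2\le(1-2\delta\lambda)\|u\|^2$. ☐

## 4. Main result

**Theorem 4.1** (Bauschke–Edwards [3, Theorem 6.4])**.** *Suppose that $L_1,\dots,L_N$ are regular, and let $x\in X$. Then $\mathcal L$ and all the sets $F_\lambda$ are translates of $L$; in particular, they are nonempty. With limits taken in norm,*

$$(\forall\lambda\in\,]0,1])\qquad x_\lambda:=\lim_{n\to+\infty}Q_\lambda^nx=P_{F_\lambda}x=P_Lx+P_{F_\lambda}0 \tag{4.1}$$

*and*

$$\lim_{\lambda\to0^+}x_\lambda=P_{\mathcal L}x. \tag{4.2}$$

*Proof.* By Proposition 3.1, we may apply Proposition 2.1 to $Q_\lambda$ with $\beta=\delta\lambda$, and to $T$ with $\beta=\delta$. The first application gives $F_\lambda=x_\lambda+L$ and (4.1). The second gives a point $z\in x+L^\perp$ with $Tz=z$. By Proposition 2.2, $\mathcal L=z+L$, and hence $z=P_{\mathcal L}x$.

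Now follow $z$ through the factors of $Q_\lambda$ by setting

$$z_0:=z,\qquad z_i:=z_{i-1}-\lambda A_i(z_{i-1}-c_i)\qquad(i=1,\dots,N). \tag{4.3}$$

Then $z_N=Q_\lambda z$ and, by induction on $i$, each $z_i$ tends to $z$ as $\lambda\to0^+$. Proposition 2.1(ii) and (2.2) now yield

$$\delta\|z-x_\lambda\|\le\frac{\|z-Q_\lambda z\|}{\lambda}=\Big\|\sum_{i=1}^NA_i(z_{i-1}-c_i)\Big\|\;\longrightarrow\;N\|z-Tz\|=0. \tag{4.4}$$

This proves (4.2). ☐

**Remark 4.2.** Two points complete the comparison with [3].

(i) In [3, (6.4)], the point $f_\lambda:=P_{F_\lambda}0$ is also written as a series, which we recover as follows. Let $R_\lambda$ be the linear part of $Q_\lambda$, and let $b_\lambda:=Q_\lambda0$ (denoted by $\mathbf T_\lambda\mathbf c$ in [3]). By (2.4) and Proposition 3.1(ii), we have $b_\lambda\in L^\perp$, $R_\lambda(L^\perp)\subset L^\perp$, and $\|R_\lambda P_{L^\perp}\|<1$. Thus (4.1) with $x=0$ reads

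$$f_\lambda=\lim_{n\to+\infty}Q_\lambda^n0=\textstyle\sum_{k=0}^{+\infty}(R_\lambda P_{L^\perp})^kb_\lambda=(\operatorname{Id}-R_\lambda P_{L^\perp})^{-1}b_\lambda. \tag{4.5}$$

(ii) The contraction constant in [3, Proposition 5.5] has the form $1-c\lambda^N$. It would put $\lambda^N$ into the denominator of (4.4), and for $N\ge2$ the resulting quotient need not tend to $0$ (see Example 4.4). The constant $1-\delta\lambda$ allows a single estimate to settle both limits.

A closer look at (4.4) gives the rate of convergence.

**Corollary 4.3** (error bound)**.** *Suppose that $L_1,\dots,L_N$ are regular, let $\varepsilon\in\,]0,1]$ satisfy (3.1), and let $x\in X$. Then*

$$(\forall\lambda\in\,]0,1])\qquad\|x_\lambda-P_{\mathcal L}x\|\le\frac{2N\lambda}{\varepsilon^2}\sum_{j=1}^N(N-j)\,d(P_{\mathcal L}x,C_j). \tag{4.6}$$

*Proof.* We keep the notation of the preceding proof. By (4.3),

$$z_i-z=(\operatorname{Id}-\lambda A_i)(z_{i-1}-z)-\lambda A_i(z-c_i). \tag{4.7}$$

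Since $\|\operatorname{Id}-\lambda A_i\|\le1$, induction gives $\|z_i-z\|\le\lambda\sum_{j\le i}d(z,C_j)$. Because $\sum_iA_i(z-c_i)=0$, the sum in (4.4) equals $\sum_iA_i(z_{i-1}-z)$. Its norm is therefore at most $\lambda\sum_j(N-j)\,d(z,C_j)$. Dividing by $\delta=\varepsilon^2/(2N)$ gives (4.6). ☐

Our final example, a special case of [3, Example 6.5], shows that the order $\lambda$ in (4.6) cannot be improved.

**Example 4.4** (two points)**.** Let $X=\mathbb R$, $C_1=\{-1\}$, and $C_2=\{1\}$. The subspaces $L_1=L_2=\{0\}$ are regular, $\mathcal L=\{0\}$, and $Q_\lambda y=(1-\lambda)^2y+\lambda^2$. Hence $Q_\lambda$ moves the least squares solution by exactly $\lambda^2$, and $x_\lambda=\lambda/(2-\lambda)$ for every starting point $x$.
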